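# The Smallest Possible pNML Regret of Minimum Norm Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can fit noisy labels perfectly and still predict well. Bibas and Feder proposed to measure its uncertainty by the regret of the predictive normalized maximum likelihood (pNML) learner, taken over the hypotheses whose Euclidean norm is at most that of the minimum norm solution. We determine how small this regret can be made when the Euclidean norm is replaced by any complexity measure, convex or not. Suppose there are $N$ training samples, the label noise is Gaussian, and the prediction error is $N^{o(1)}$. We show that, for every model and input distribution, the regret is at least $\frac12\log\log N$ plus an explicit constant, up to $o(1)$. We construct one norm that attains this value and whose minimum norm solution is consistent. For linear regression with Gaussian features, the optimum rises to $\frac13\log N$ plus an explicit constant, and the Euclidean norm attains it. Both lower bounds come from one distribution-free property of nested hypothesis sets.

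## 1 Introduction

Over-parameterized models are often trained until they fit every label, noise included. The *minimum norm* (MN) solution of linear regression shows that such a fit is compatible with accurate prediction (Bartlett et al., 2020). Its training error, however, is zero and says nothing about which predictions to trust.

Bibas and Feder (2021) addressed this in the *individual setting*, where the data are arbitrary values. A learner is compared with a *genie* that sees the test label but must choose its model from a given *hypothesis set*. The pNML learner minimizes the worst-case logloss gap to the genie, and this gap, the *regret*, serves as an uncertainty measure. To keep the regret finite, they restricted the genie to the smallest Euclidean ball around the origin that contains a perfect fit. They then gave an upper bound on the regret.

The same design applies to any way of ranking hypotheses, such as the $\ell_1$ norm, sparsity, or the weight norm of a deep network. We ask how much can be gained by choosing the ranking well. In particular, can the regret tend to zero when the prediction is consistent, as it does in under-parameterized regression?

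A general complexity measure gives no formula for the genie. Its sublevel sets may be non-convex or discrete, so the genie's fit may jump as the test label varies. The chosen sublevel set also depends on the data. We therefore use only the fact that these sets are nested. This is enough to find the optimal regret, including its constant term.

Let $s^2$ be the variance of the label noise and $\sigma^2$ the variance used by the hypotheses. Define

$$
\Gamma_N^{\rm all}=\frac12\log\left(\frac{4s^2}{\pi\sigma^2}\log N\right),\qquad
\Gamma_N^{\rm Gauss}=\frac13\log\frac{s^2N}{\sigma^2}+\log\kappa,
$$

where $\kappa=2^{1/3}(2\pi)^{-1/2}\int_{-\infty}^{\infty}e^{-\xi^6/2}d\xi\approx1.047$. The paper has four main results.

- **A distribution-free limit on the genie.** Consider any data and any nested sets that fit them to within distance $L$. When one label is moved by at least $u$, the genie's fit lags more than $3u/2$ behind the original label for at most $(L/u)^4$ samples. This order is optimal.
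- **A lower bound for every complexity measure.** Under Gaussian noise, an accurate prediction has regret at least $\Gamma_N^{\rm all}-o(1)$. Hence no choice of norm or architecture makes the regret of a consistent interpolator bounded.
- **A larger lower bound for Gaussian features.** For every covariance and every complexity measure, an accurate prediction has regret at least $\Gamma_N^{\rm Gauss}-o(1)$.
- **Matching constructions.** One fixed norm attains $\Gamma_N^{\rm all}+o(1)$ for every Lipschitz regression function and every atomless input distribution on a cube. The Euclidean norm attains $\Gamma_N^{\rm Gauss}+o(1)$ in a standard Gaussian model. Both MN solutions are consistent.

## 2 Related work

**Over-parameterized regression.** Bartlett et al. (2020) characterized when the Euclidean MN solution overfits benignly. Koehler et al. (2021) treated general norms with Gaussian features. Barzilai and Shamir (2026) extended the analysis to sub-Gaussian features. They also observed that $\ell_1$ interpolation with exponentially many sign features becomes a sup-norm problem, which we use in Section 6.3. Haas et al. (2023) obtained consistent interpolation in fixed dimension by adding spikes to a smooth kernel. Our construction borrows this decomposition and measures the spikes with a sorted $\ell_1$ norm (Bogdan et al., 2015).

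Other work shows that good performance of an interpolator is hard to certify. Zhou et al. (2020) showed that uniform convergence over a norm ball fails to explain its consistency. Bartlett and Long (2021) showed that a broad class of model-dependent generalization bounds must be loose for some distributions. However, these results concern bounds on the average risk in particular models. Ours concern the point-wise pNML regret, and our first lower bound holds for every input distribution.

**The pNML learner.** The pNML descends from normalized maximum likelihood (Shtarkov, 1987) and its sequential form (Roos and Rissanen, 2008). Fogel and Feder (2018) established its min-max property for batch learning. Bibas et al. (2019a) computed it for under-parameterized linear regression, and Mourtada and Gaïffas (2022) bounded its excess risk. Bibas et al. (2019b) and Zhou and Levine (2021) approximated it for deep networks.

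The closest work is Bibas and Feder (2021), also presented in the thesis of Bibas (2024). Bibas and Feder (2022) later replaced the norm constraint by a penalty, which defines a different regret. We know of no published lower bound for the constrained design, or of an analysis of it for general complexity measures.

**Proof techniques.** Counting exceptional samples and then using exchangeability is standard in conformal prediction (Vovk et al., 2005). Comparing near-optimal solutions along one perturbed coordinate is in the spirit of the isolation lemma (Mulmuley et al., 1987).

## 3 Notation and preliminaries

The training set is $\mathcal D_N=\{(x_i,y_i)\}_{i=1}^N$, its label vector is $Y_N$, and the test input is $x=x_{N+1}$. A model is a family of real functions $f_\theta$, $\theta\in\Theta$, with

$$p_\theta(y|x)=\phi_\sigma\big(y-f_\theta(x)\big),$$

where $\phi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. Linear regression is the case $f_\theta(x)=x^\top\theta$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\delta_i$ for the $i$-th standard basis vector. Logarithms are natural.

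**The hypothesis set.** A *complexity measure* is any function $\Omega:\Theta\to\mathbb R$. Put $\Theta_b=\{\theta:\Omega(\theta)\le b\}$. An MN solution $\theta_N^*$ minimizes $\Omega$ among the perfect fits to $\mathcal D_N$, and its prediction is $\hat y=f_{\theta_N^*}(x)$. The hypothesis set is $\Theta_{b_N}$ with $b_N=\Omega(\theta_N^*)$.

Our lower bounds do not use minimality. They allow any perfect fit $\theta_N^*$ and any level $b_N\ge\Omega(\theta_N^*)$, both chosen using $\mathcal D_N$ and $x$. If no solution exists, we set $\hat y=\infty$.

**The genie.** Let $C_b\subseteq\mathbb R^{N+1}$ be the closure of

$$\{(f_\theta(x_1),\dots,f_\theta(x_{N+1})):\theta\in\Theta_b\},$$

and let $D_b(v)$ be the distance from $v$ to $C_b$. Given a test label $y$, the genie minimizes the total logloss on all $N+1$ samples. Its vector of fitted values $z(y)$ is therefore a nearest point of $C_{b_N}$ to $(Y_N,y)$. Taking the closure ensures that this point exists, and ties may be broken arbitrarily. The genie's test residual and total error are

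$$r(y)=y-z_{N+1}(y),\qquad D(y)=D_{b_N}(Y_N,y).$$

Neither depends on $\sigma$.

**Theorem 1 (Fogel and Feder, 2018).** *The min-max regret against the genie is*

$$\Gamma=\log K,\qquad K=\int_{-\infty}^\infty\phi_\sigma(r(y))\,dy. \tag{1}$$

*When $K$ is finite, it is attained by $q_{\rm pNML}(y|x)=\phi_\sigma(r(y))/K$.*

**Lemma 1.** *The function $D$ is 1-Lipschitz, $D(\hat y)=0$, and $(D^2/2)'=r$ almost everywhere. If $C_{b_N}$ is convex, then $D$ is convex and*

$$|r(y)|\,|y-\hat y|\ge D(y)^2. \tag{2}$$

*Proof.* A distance function is 1-Lipschitz, and it is convex when the set is convex. Also $(Y_N,\hat y)\in C_{b_N}$. Using $z(y)$ as a candidate for another label $y'$ gives

$$D(y')^2\le D(y)^2+2r(y)(y'-y)+(y'-y)^2.$$

This identifies the derivative of $D^2/2$ wherever it exists. In the convex case, the projection inequality

$$\big\langle (Y_N,y)-z(y),\ (Y_N,\hat y)-z(y)\big\rangle\le0$$

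reads $D(y)^2\le r(y)(y-\hat y)$. ∎

## 4 The genie of nested hypothesis sets

By (1), the regret is small only if the genie fails to follow most test labels. We show that nestedness limits such failures. Throughout this section, the inputs and the label vector $v\in\mathbb R^{N+1}$ are arbitrary.

The next lemma controls the genie at all levels and in all directions by one sequence of vectors.

**Lemma 2.** *For every $u>0$ there are vectors $\rho_1,\rho_2,\dots$ with $\|\rho_k\|\le u\sqrt k$ and the following property. Let $C_b$ be nonempty and put $k=\lfloor D_b(v)^2/u^2\rfloor+1$. For every unit vector $w$, every $\tau\ge u$, and every nearest point $z$ of $C_b$ to $v+\tau w$,*

$$\langle v-z,w\rangle\le\langle\rho_k,w\rangle+\frac u2. \tag{3}$$

*Proof.* For each $k$, intersect the sets $C_b$ with the closed ball of radius $u\sqrt k$ around $v$. The nonempty intersections form a chain of compact sets, so they have a common point. Call it $v-\rho_k$. If all intersections are empty, take $\rho_k=0$.

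For $b$ and $k$ as in the statement, $D_b(v)^2<ku^2\le D_b(v)^2+u^2$. Thus $v-\rho_k\in C_b$, and $\|v+\tau w-z\|^2\le\|\rho_k+\tau w\|^2$. Expanding both sides gives

$$2\tau\langle v-z-\rho_k,w\rangle\le\|\rho_k\|^2-\|v-z\|^2\le ku^2-D_b(v)^2\le u^2.$$

Dividing by $2\tau\ge2u$ proves (3). ∎

Call sample $i$ *$(L,u)$-rigid* if there are a level $b$ with $D_b(v)\le L$, a direction $w=\pm\delta_i$, a step $\tau\ge u$, and a nearest point $z$ of $C_b$ to $v+\tau w$ such that

$$\langle v-z,w\rangle>3u/2.$$

For example, the label is raised by at least $u$, yet the genie's fit is more than $3u/2$ below the original label.

**Theorem 2.** *For $L\ge u$, at most $(L/u)^4$ samples are $(L,u)$-rigid. Conversely, whenever $L^2/(8u^2)$ is a positive integer, there is an example with more than $(L/u)^4/64$ rigid samples.*

*Proof.* Put $\Lambda=L^2/u^2\ge1$. By (3), a rigid sample $i$ has $|\langle\rho_k,\delta_i\rangle|>u$ for some $k\le\lfloor\Lambda\rfloor+1$. Since $\|\rho_k\|^2\le ku^2$, at most $k-1$ coordinates of $\rho_k$ have this property. Summing over $k$ gives at most $\Lambda(\Lambda+1)/2\le\Lambda^2$ samples.

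For the converse, let $L^2=8mu^2$ and $v=0$. Take disjoint index sets $I_1,\dots,I_m$ with $|I_j|=2(m-j+1)$. Let $z^{(j)}$ equal $-2u$ on $I_j$ and zero elsewhere, and give it complexity $j$. Then $\|z^{(j)}\|^2=8(m-j+1)u^2\le L^2$. For $i\in I_k$ and $j<k$,

$$\|u\delta_i-z^{(k)}\|^2=\|z^{(k)}\|^2+5u^2<\|z^{(k)}\|^2+9u^2\le\|u\delta_i-z^{(j)}\|^2.$$

At level $k$ the nearest point to $u\delta_i$ is thus $z^{(k)}$, and $\langle v-z^{(k)},\delta_i\rangle=2u$. All $m(m+1)$ samples are rigid. ∎

The upper bound involves neither the number of samples nor the number of parameters. It covers all levels at once, so it applies to a level chosen from the data.

## 5 Lower bounds on the pNML regret

### 5.1 Formal problem definition

A distribution-free guarantee must hold in particular for random data. We take i.i.d. inputs and labels

$$y_i=\mu(x_i)+e_i,\qquad 1\le i\le N+1.$$

The $e_i$ are i.i.d., independent of the inputs, and have mean zero and variance $s^2>0$. The noise law and $\sigma$ are fixed as $N$ grows. The input law, $\mu$, the model, and $\Omega$ may depend on $N$ and on one another, but not on the sample. We assume that all events below are measurable.

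Our goal is the smallest regret compatible with an accurate prediction. Section 6.3 shows that some accuracy requirement is necessary.

### 5.2 Arbitrary features

**Theorem 3.** *Let $L,W\ge0$ and $u>0$. Suppose the noise gives probability at least $\pi_0>0$ to each closed interval of length $u$ in $[-W-2u,W+2u]$. For every input law, model, and complexity measure,*

$$
\mathbb P\Big(|\hat y-\mu(x)|\le L\ \text{ and }\sup_{|y-\mu(x)|\le W}|r(y)|>4u\Big)
\le\frac1{(N+1)\pi_0}\left(\frac{L+W+2u}{u}\right)^4. \tag{4}
$$

*In particular, if the noise is Gaussian and $L_N=N^{o(1)}$, then for every $\epsilon>0$,*

$$\mathbb P\big(|\hat y-\mu(x)|\le L_N\ \text{ and }\ \Gamma<\Gamma_N^{\rm all}-\epsilon\big)\to0. \tag{5}$$

*Proof.* Put $L'=L+W+2u$ and $v=(Y_N,y_{N+1})$. Rigidity is defined without reference to $b_N$, and permuting the samples permutes the rigid indices. Exchangeability and Theorem 2 give

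$$\mathbb P\big(\text{sample }N+1\text{ is }(L',u)\text{-rigid}\big)\le\frac{(L'/u)^4}{N+1}. \tag{6}$$

The event in (4) is determined by $\mathcal D_N$ and $x$. Fix values for which it occurs. There are then a label $y^\circ$ with $|y^\circ-\mu(x)|\le W$ and a sign $\varsigma$ such that $\varsigma r(y^\circ)>4u$. With conditional probability at least $\pi_0$, the true test label satisfies

$$\tau=\varsigma(y^\circ-y_{N+1})\in[u,2u].$$

In that case $D_{b_N}(v)\le|y_{N+1}-\hat y|\le L'$. Moreover, for $w=\varsigma\delta_{N+1}$ we have $v+\tau w=(Y_N,y^\circ)$ and

$$\langle v-z(y^\circ),w\rangle=\varsigma r(y^\circ)-\tau>2u.$$

So the test sample is rigid. Comparing with (6) proves (4).

For Gaussian noise, fix $\eta\in(0,1)$ and take

$$L=L_N,\qquad u=1/\log N,\qquad W=s\sqrt{2(1-\eta)\log N}.$$

We may use $\pi_0=u\phi_s(W+2u)=N^{-1+\eta+o(1)}$. The right side of (4) is then $N^{-\eta+o(1)}$. Whenever $|r(y)|\le4u$ for all $|y-\mu(x)|\le W$, equation (1) gives

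$$\Gamma\ge\log\big(2W\phi_\sigma(4u)\big)=\Gamma_N^{\rm all}+\frac12\log(1-\eta)-\frac{8u^2}{\sigma^2}. \tag{7}$$

Taking $\eta$ small proves (5). ∎

The theorem has several further consequences.

1. **The pNML density is flat.** With high probability, an accurate prediction has $q_{\rm pNML}$ constant up to a factor $1+o(1)$ on $|y-\mu(x)|\le W$. This interval contains all but a vanishing fraction of the true label distribution.

2. **The logloss diverges.** Since $q_{\rm pNML}\le\phi_\sigma(0)/K$, inequality (7) makes the logloss at every label at least $\log(2W)-o(1)$, which is $\frac12\log\log N+O(1)$. This holds simultaneously for all $\sigma$ above any fixed positive value. Tuning $\sigma$ in that range does not help.

3. **Polynomial errors are covered.** If $L_N=N^\lambda$ with $\lambda<1/4$, the proof works for any $\eta\in(4\lambda,1)$. The bound changes only by the additive constant $\frac12\log(1-4\lambda)$.

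4. **Divergence does not need Gaussian noise.** For any positive continuous noise density, apply (4) with $u=1$ and an arbitrarily large fixed $W$. The regret of an accurate prediction again tends to infinity.

### 5.3 Gaussian features

Theorem 3 uses invariance under permutations of the samples. A Gaussian data matrix is also invariant under rotations that mix the samples. Lemma 2 turns this larger symmetry into a larger bound.

**Theorem 4.** *Let $f_\theta(x)=x^\top\theta$, $\mu(x)=x^\top\theta_0$, and $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^M$. The dimension $M$, the covariance $\Sigma$, and $\Omega$ are arbitrary. Let $N\ge6$, condition on any nonzero training noise vector $e=(e_1,\dots,e_N)$, and put*

$$S=\|e\|,\qquad B=8S\sqrt{\log N/N}.$$

*With probability at least $1-30/N^2$, the following holds. If $|\hat y-\mu(x)|\le S$, then*

$$|r(y)|\le\frac{\big(|y-\mu(x)|+|\hat y-\mu(x)|+B\big)^3}{2S^2}\qquad\text{for all }|y-\mu(x)|\le S. \tag{8}$$

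*Consequently, for every noise law of Section 5.1, every $L_N=o(N^{1/3})$, and every $\epsilon>0$,*

$$\mathbb P\big(|\hat y-\mu(x)|\le L_N\ \text{ and }\ \Gamma<\Gamma_N^{\rm Gauss}-\epsilon\big)\to0. \tag{9}$$

*Proof.* The proof is in Appendix A. ∎

The cubic law arises as follows. Write $t=y-\mu(x)$. After a random rotation that fixes $(e,t)$, the test direction has correlation at most about $|t|/S$ with each vector $\rho_k$. Lemma 2 then bounds $|D'|$ by about $|t|/S$. Integrating bounds $D$ by about $t^2/(2S)$, and hence $|r|=D|D'|$ by about $|t|^3/(2S^2)$.

## 6 Matching examples

### 6.1 An optimal norm

Let the inputs lie in $[0,1]^p$. A parameter is a pair $\theta=(g,\psi)$ of real functions, where $g$ is Lipschitz and $\psi$ has finite support. The model $f_\theta=g+\psi$ is linear in $\theta$. Define

$$
\Omega(g,\psi)=\max\big\{\|g\|_\infty,\ \mathrm{Lip}(g),\ \|\psi\|_\circ\big\},\qquad
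\|\psi\|_\circ=\max\sum_{k\ge1}2^{-k}|\psi(\xi_k)|, \tag{10}
$$

where the last maximum is over sequences of distinct points $\xi_k$. This is a norm, and it depends on neither $N$ nor the distribution.

**Theorem 5.** *Fix an atomless input law on $[0,1]^p$, a Lipschitz function $\mu$, and Gaussian noise. For the norm (10), an MN solution exists almost surely. For every choice of it,*

$$\hat y-\mu(x)\to0\qquad\text{and}\qquad\Gamma-\Gamma_N^{\rm all}\to0$$

*in probability.*

*Proof.* The proof is in Appendix B. ∎

The largest noise values use up almost all of the norm budget, and near-extreme values of both signs occur close to the test input. They pin $g(x)$ to $\mu(x)$. The genie is left with one spike at the test input, of height about $s\sqrt{2\log N}$. Thus Theorem 3 is tight for each of these distributions separately.

### 6.2 The Euclidean norm with Gaussian features

**Theorem 6.** *Fix $p\ge1$ and $\vartheta\in\mathbb R^p$. In the setting of Theorem 4, let $M=p+m$ with $m\ge N^3$, and take*

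$$\Sigma=\mathrm{diag}(I_p,I_m/m),\qquad\theta_0=(\vartheta,0),\qquad\Theta=\mathbb R^M,\qquad\Omega(\theta)=\|\theta\|.$$

*Then $\hat y-\mu(x)\to0$ and $\Gamma-\Gamma_N^{\rm Gauss}\to0$ in probability.*

*Proof.* The proof is in Appendix C. ∎

In this model, no complexity measure with an accurate prediction improves on the design of Bibas and Feder by more than $o(1)$.

We can also compare with their upper bound. Let $X_N$ be the training matrix and put

$$\alpha=X_N^{+\top}\theta_N^*,\qquad\gamma=X_N^{+\top}x,\qquad x_\perp=(I-X_N^+X_N)x.$$

Their Theorem 4 states that

$$K\le(1+\|\gamma\|^2)(1+2\|x_\perp\|^2)+3\left(\frac{\|x_\perp\|^2\|\alpha\|^2}{\pi\sigma^2}\right)^{1/3}. \tag{11}$$

By (16) below, the right side is at most $(2.05+o_P(1))(s^2N/\sigma^2)^{1/3}$ in our example. Theorem 4 shows that this cube-root order cannot be improved.

The printed form of (11) does need a correction for scale. Multiplying all features by 4, with the labels unchanged, leaves $K$ unchanged but divides the last term by $16^{1/3}$. Its coefficient then falls below $0.82<\kappa$, contradicting Theorem 6. The scale-invariant form of that term has $\|x_\perp\|^4$ under the root. None of our proofs uses (11).

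### 6.3 The role of the assumptions

**Gaussian features cannot be replaced by sub-Gaussian ones.** Take $\mu=0$, Gaussian noise, the $\ell_1$ norm, and $M\ge N2^{N+1}$ independent uniform sign features. With probability at least $1-2^{N+1}e^{-N}$, every sign vector occurs as a column of the full data matrix. As in Barzilai and Shamir (2026), this gives $C_b=[-b,b]^{N+1}$. Hence

$$b_N=\max_{i\le N}|e_i|,\qquad|\hat y|\le b_N,\qquad K=1+\frac{2b_N}{\sqrt{2\pi}\,\sigma}.$$

The regret is $\Gamma_N^{\rm all}+o_P(1)$. So Theorem 3 is also tight for finite-dimensional linear regression, and Theorem 4 fails for sign features.

**The accuracy condition cannot be dropped from Theorem 3.** Take $\mu=0$, atomless inputs, and Gaussian noise. Put $a=s\sqrt{2\log N}$ and $c=3a\sqrt N$. Let the model consist of the zero function and all functions that equal $c$ except at exactly $N$ points, where they take values in $[-a,a]$. Let $\Omega$ be constant. With probability tending to one, $\max_{i\le N}|e_i|\le a$, and then the unique perfect fit predicts $\hat y=c$.

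If the genie makes $x$ an exceptional point, it must predict $c$ at some training input. This costs at least $(c-a)^2\ge4Na^2$ in squared error. For $|y|\le a$ the zero function is better, since it costs at most $(N+1)a^2$. For $|y|>a$ the best exceptional value is $\pm a$. The genie's test value therefore always lies in $\{0,c,-a,a\}$, and $\Gamma\le\log4$. The regret is bounded here, although the prediction error is of order $\sqrt{N\log N}$.

## 7 Conclusion

We found the smallest pNML regret available to an accurate interpolator when its hypothesis set is a sublevel set of a complexity measure. Under Gaussian noise it is $\Gamma_N^{\rm all}+o(1)$, which grows as $\frac12\log\log N$. With Gaussian features it is $\Gamma_N^{\rm Gauss}+o(1)$, which grows as $\frac13\log N$. For fixed $\sigma$, a design that combines accuracy with bounded regret must therefore give up either the perfect fit or the use of a nested family fixed in advance.

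Two questions remain open. The smallest prediction error that permits bounded regret lies between $N^{1/4-o(1)}$ and $O(\sqrt{N\log N})$. We have also not determined the best trade-off between regret and logloss when $\sigma$ decreases polynomially with $N$.

## A The lower bound for Gaussian features (Theorem 4)

Let $X\in\mathbb R^{(N+1)\times M}$ contain all the inputs, and put $A_b=C_b-X\theta_0$. This is the closure of $X(\Theta_b-\theta_0)$. Replacing $X$ by $QX$, with $Q$ orthogonal, replaces every $A_b$ by $QA_b$.

We measure labels from $\mu(x)$, writing $t=y-\mu(x)$ and $\hat t=\hat y-\mu(x)$, and regard $r$ and $D$ as functions of $t$. The genie then projects $(e,t)$ onto $A_{b_N}$. Set

$$u=\frac S{N^2},\qquad\beta=4\sqrt{\frac{\log N}N},\qquad\mathcal T=u\mathbb Z\cap[-S-2u,S+2u].$$

Thus $B=2\beta S$ and $|\mathcal T|=2N^2+5\le3N^2$.

**Step 1: a bound at each grid point.** Fix $t_0\in\mathcal T$ and let $v=(e,t_0)$. Call $X$ *good at $t_0$* if

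$$\langle v-z,w\rangle\le\big(\mathrm{dist}(v,A_b)+u\big)\left(\frac{|t_0|}S+\beta\right)+\frac u2 \tag{12}$$

whenever $\mathrm{dist}(v,A_b)\le2S+2u$, $w=\pm\delta_{N+1}$, $\tau\ge u$, and $z$ is a nearest point of $A_b$ to $v+\tau w$.

Fix $X$ and take the vectors $\rho_k$ of Lemma 2 for the family $A_b$. Only the indices $k\le(2N^2+2)^2+1\le5N^4$ are needed. Let $Q$ be uniform among the orthogonal matrices that fix $v$. Then

$$w_Q=Q^\top\delta_{N+1}=\frac{t_0}{\|v\|^2}\,v+\sqrt{1-\frac{t_0^2}{\|v\|^2}}\;\omega,$$

where $\omega$ is uniform on the unit sphere of the $N$-dimensional space $v^\perp$. The spherical cap bound (Ball, 1997, Lemma 2.2) gives, for any fixed vector $\rho$,

$$\mathbb P\big(|\langle\rho,\omega\rangle|>\beta\|\rho\|\big)\le2e^{-N\beta^2/2}=2N^{-8}.$$

Since $\|v\|\ge S$, with probability at least $1-10N^{-4}$ over $Q$ we have

$$|\langle\rho_k,w_Q\rangle|\le\|\rho_k\|\left(\frac{|t_0|}S+\beta\right)\qquad\text{for all }k\le5N^4.$$

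On this event $QX$ is good at $t_0$. Indeed, $\mathrm{dist}(v,QA_b)=\mathrm{dist}(v,A_b)$. If $z$ is a nearest point of $QA_b$ to $v\pm\tau\delta_{N+1}$, then $Q^\top z$ is a nearest point of $A_b$ to $v\pm\tau w_Q$. Lemma 2 now gives (12), because its index $k$ satisfies $\|\rho_k\|\le\mathrm{dist}(v,A_b)+u$.

The matrix $QX$ has the same law as $X$. A union bound shows that $X$ is good at every point of $\mathcal T$ with probability at least $1-30/N^2$. Assume this from now on, and assume $|\hat t|\le S$.

**Step 2: a bound at every label.** Let $|t|\le S$ and choose a sign $\varsigma$ with $\varsigma r(t)=|r(t)|$. Pick $t_0\in\mathcal T$ such that $\tau=\varsigma(t-t_0)\in[u,2u]$. By Lemma 1,

$$D(t_0)\le2S+2u\qquad\text{and}\qquad D(t_0)\le D(t)+2u.$$

Apply (12) with $b=b_N$, $w=\varsigma\delta_{N+1}$, and the genie's fit $z$ at $t$. Since $|r(t)|=\tau+\langle v-z,w\rangle$,

$$|r(t)|\le\big(D(t)+3u\big)\left(\frac{|t|}S+\frac2{N^2}+\beta\right)+\frac{5u}2.$$

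Put $\bar D=\max\{D,S/N\}$, so that $u\le\bar D/N$. For $N\ge6$ we have $3/N\le1/2$ and $6/N\le\beta/2$. Hence

$$|r(t)|\le\bar D(t)\left(\frac{|t|}S+\frac{3\beta}2+\frac6N\right)\le\bar D(t)\,\frac{|t|+B}S. \tag{13}$$

**Step 3: integration.** The function $\bar D$ is Lipschitz. Almost everywhere, its derivative is $r/D$ on $\{D>S/N\}$ and zero elsewhere. By (13), $|\bar D'(t)|\le(|t|+B)/S$ almost everywhere on $[-S,S]$. Integrating from $\hat t$, where $\bar D=S/N\le B^2/(2S)$, gives

$$\bar D(t)\le\frac{B^2+t^2+2B|t|+\hat t^2+2B|\hat t|}{2S}\le\frac{(|t|+|\hat t|+B)^2}{2S}. \tag{14}$$

Substituting (14) into (13) proves (8).

**Step 4: the regret.** Let $T=(2\sigma s^2N)^{1/3}$. By the law of large numbers, $S^2/(s^2N)\to1$ in probability. Thus $B/T$, $L_N/T$, and $T/S$ all tend to zero.

Fix $R>0$. Outside an event of vanishing probability, $|\hat t|\le L_N$ and (8) imply

$$|r(T\xi)|\le\sigma\big(|\xi|^3+o(1)\big)\qquad\text{uniformly for }|\xi|\le R.$$

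By (1),

$$K\ge\frac T{\sqrt{2\pi}\,\sigma}\left(\int_{-R}^Re^{-\xi^6/2}d\xi-o(1)\right).$$

Since $T/\sigma=2^{1/3}(s^2N/\sigma^2)^{1/3}$, taking $R$ large proves (9). ∎

## B The regret of the optimal norm (Theorem 5)

**The MN solution.** The $N+1$ inputs are distinct almost surely. Given $g$, let $\psi_g$ equal $y_i-g(x_i)$ at the training inputs and zero elsewhere. It has the smallest $\|\cdot\|_\circ$ among the functions $\psi$ that complete $g$ to a perfect fit. The map $g\mapsto\Omega(g,\psi_g)$ is lower semicontinuous under uniform convergence. Its sublevel sets are compact by the Arzelà–Ascoli theorem, so an MN solution exists.

Every MN solution $(g,\psi)$ has $\psi(x)=0$. Otherwise, appending $x$ to an optimal ordering of the training inputs would show that $\|\psi_g\|_\circ<\|\psi\|_\circ\le b_N$. For small $\eta>0$, the perfect fit $\big((1-\eta)g,\psi_{(1-\eta)g}\big)$ would then have norm below $b_N$.

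**A likely event.** Put $a=s\sqrt{2\log N}$ and $m=\lceil\log N\rceil$, and fix $\epsilon\in(0,1/3]$. Partition $[0,1]^p$ into $m^p$ cubes of side $1/m$. With probability tending to one, both of the following hold.

1. $\max_{i\le N}|e_i|\le a$.
2. The cube containing $x$ has at least $m$ training inputs with $e_i\ge a-\epsilon$, and at least $m$ with $e_i\le-(a-\epsilon)$.

The first fails with probability at most $1/\sqrt{\pi\log N}$, by the Gaussian tail bound. For the second, the cubes of mass below $m^{-p-1}$ have total mass at most $1/m$. In any other cube, each of the two counts is binomial with mean at least

$$Nm^{-p-1}\,\frac\epsilon2\,\phi_s(a-\epsilon/2)=c_{\epsilon,s}\,m^{-p-1}e^{a\epsilon/(2s^2)},$$

where $c_{\epsilon,s}>0$. This grows faster than every power of $m$, so Chebyshev's inequality proves the claim.

Work on this event, with $N$ large enough that

$$\max\{\|\mu\|_\infty,\mathrm{Lip}(\mu)\}\le a,\qquad2a\sqrt p/m\le\epsilon,\qquad3a2^{-m}\le\epsilon.$$

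The perfect fit $(\mu,\psi_\mu)$ shows that $b_N\le a$.

**Test values in the hypothesis set.** Let $\Omega(g,\psi)\le a$. Let $d\in\mathbb R^N$ be the vector of training residuals of $g+\psi$, and put $\Delta=|g(x)-\mu(x)|\le2a$. The function $\mu-g$ varies by at most $\epsilon$ on the cube of $x$, and

$$\psi(x_i)=e_i+(\mu-g)(x_i)-d_i.$$

Choose $m$ inputs from property 2 whose noise has the sign of $\mu(x)-g(x)$, with either sign if $\Delta=0$. At each of them,

$$|\psi(x_i)|\ge a+\Delta-2\epsilon-\|d\|.$$

For an MN solution, $d=0$. Putting these $m$ inputs first in (10) gives

$$a\ge(1-2^{-m})(a+\Delta-2\epsilon)\ge a+\Delta-3\epsilon.$$

Since $\psi(x)=0$, it follows that $|\hat y-\mu(x)|\le3\epsilon$. As $\epsilon$ was arbitrary, the MN solution is consistent.

For a general $(g,\psi)$, put $x$ first and the $m$ inputs next. This gives

$$2a\ge|\psi(x)|+(1-2^{-m})(a+\Delta-2\epsilon-\|d\|)\ge|\psi(x)|+a+\Delta-3\epsilon-\|d\|.$$

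Therefore

$$|f_\theta(x)-\mu(x)|\le a+1+\|d\|. \tag{15}$$

This is a closed condition on the fitted vector, so it holds throughout $C_{b_N}$.

**The regret.** Suppose $|y-\mu(x)|=a+1+t$ with $t>0$. Applying (15) to the genie gives $t\le|r(y)|+\|d\|\le\sqrt2\,D(y)$. The set $C_{b_N}$ is convex and $|\hat y-\mu(x)|\le1$, so (2) yields

$$|r(y)|\ge\frac{t^2}{2(t+a+2)}\ge\min\left\{\frac t4,\ \frac{t^2}{4(a+2)}\right\}.$$

Consequently,

$$\sqrt{2\pi}\,\sigma K\le2(a+1)+2\int_0^\infty\left(e^{-t^2/(32\sigma^2)}+e^{-t^4/(32\sigma^2(a+2)^2)}\right)dt=2a+O(\sqrt a).$$

Since $\log\big(2a/(\sqrt{2\pi}\sigma)\big)=\Gamma_N^{\rm all}$, we have $\Gamma\le\Gamma_N^{\rm all}+o(1)$. Theorem 3 with $L_N=1$ gives the matching lower bound. ∎

## C The regret of the Euclidean norm (Theorem 6)

**The design.** Split the training matrix and the test input as $X_N=[Z\ \ V]$ and $x=(\zeta,\nu)$, where $Z$ and $\zeta$ hold the first $p$ features. Put $H=VV^\top$ and $G=ZZ^\top+H$. Then $\alpha=G^{-1}Y_N$ and $\gamma=G^{-1}X_Nx$.

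We have $\mathbb E\|H-I\|_F^2=N(N+1)/m\to0$. Since $G\succeq H$ and $G\succeq ZZ^\top$,

$$\|G^{-1}Z\|^2\le\|G^{-1}\|\le1+o_P(1).$$

Let $c=Z(Z^\top Z)^{-1}\zeta$, whose norm is $O_P(N^{-1/2})$. Then

$$x-X_N^\top c=(0,\ \nu-V^\top c),\qquad\gamma=c+G^{-1}(V\nu-Hc).$$

Also $\|\nu\|=1+o_P(1)$ and $\mathbb E\|V\nu\|^2=N/m$. Using $Y_N=Z\vartheta+e$ and $\|x_\perp\|\le\|x-X_N^\top c\|$, we obtain

$$\|\alpha\|\le(1+o_P(1))\,s\sqrt N,\qquad\|x_\perp\|\le1+o_P(1),\qquad\|\gamma\|=o_P(1). \tag{16}$$

The same identities give $Z^\top\gamma=\zeta+o_P(1)$. The noise is centered and independent of $\gamma$, so

$$\hat y=\gamma^\top Z\vartheta+\gamma^\top e=\mu(x)+o_P(1).$$

**The genie's total error.** Let $\|\theta\|\le\|\theta_N^*\|$ and put $d=X_N\theta-Y_N$. Write $\theta=X_N^\top G^{-1}(Y_N+d)+\theta_\perp$, where $X_N\theta_\perp=0$. Then

$$\|\theta\|^2=\|\theta_N^*\|^2+2\alpha^\top d+d^\top G^{-1}d+\|\theta_\perp\|^2,$$

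so $\|\theta_\perp\|^2\le2\|\alpha\|\|d\|$. Moreover, $x^\top\theta-\hat y=\gamma^\top d+x_\perp^\top\theta_\perp$. For the genie, both $\|d\|$ and $|r(y)|$ are at most $D(y)$. Hence

$$|y-\hat y|\le(1+\|\gamma\|)D(y)+\|x_\perp\|\sqrt{2\|\alpha\|D(y)}. \tag{17}$$

Let $T=(2\sigma s^2N)^{1/3}$ and take $y=\mu(x)+T\xi$ with $\xi\ne0$ fixed. By (14),

$$D(y)\le(1+o_P(1))\frac{T^2\xi^2}{2s\sqrt N}=o_P(T).$$

The first term on the right of (17) is therefore negligible, and (16) gives the matching lower bound on $D(y)$. Thus

$$F_N(\xi)=\frac{D(\mu(x)+T\xi)^2}{2\sigma T}\longrightarrow\frac{\xi^4}4\qquad\text{in probability}.$$

**The regret.** Every subsequence has a further subsequence along which, almost surely, $\hat y-\mu(x)\to0$ and the last limit holds at all nonzero rational $\xi$. It suffices to prove convergence of the regret along such a subsequence.

By Lemma 1, $F_N$ is convex and $F_N'(\xi)=r(\mu(x)+T\xi)/\sigma$ almost everywhere. The derivative of a convex function lies between its difference quotients, so $F_N'(\xi)\to\xi^3$ almost everywhere.

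To control the tails, let $y_+=\mu(x)+T$. Since $D$ is convex and vanishes at $\hat y$, the ratio $D(y)/(y-\hat y)$ is nondecreasing for $y>\hat y$. For $y=\mu(x)+T\xi$ with $\xi\ge1$, inequality (2) gives

$$|r(y)|\ge\frac{D(y_+)^2}{(y_+-\hat y)^2}\,(y-\hat y)\ge\frac{\sigma\xi}4$$

once $N$ is large, because $D(y_+)^2=(1+o(1))\sigma T/2$. The case $\xi\le-1$ is symmetric. Dominated convergence now yields

$$K=\frac T{\sqrt{2\pi}\,\sigma}\int_{-\infty}^\infty e^{-F_N'(\xi)^2/2}d\xi=(1+o(1))\,\kappa\left(\frac{s^2N}{\sigma^2}\right)^{1/3}.$$

Taking logarithms completes the proof. ∎
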